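# Optimism Without Heaven: A Short Regret Analysis for Infinite-Horizon Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moulin, Neu and Viano (2025) showed that their algorithm Rmax-RAVI-UCB has regret $\tilde{\mathcal O}\big(\sqrt{d^3H^3K}+\sqrt{dH^{9/2}K\log|\mathcal A|}\big)$ over $K$ episodes of a discounted linear Markov decision process (MDP) with adversarial rewards. Here $d$ is the feature dimension and $H$ is the effective horizon. We give a short proof of this theorem for the same algorithm and parameters. The original proof passes through auxiliary MDPs with an absorbing "heaven" state. Ours stays in the true MDP: once the value estimates are summed over an epoch, optimism reduces to one scalar inequality. As a by-product, a different learning rate lowers $H^{9/2}$ to $H^4$.

## 1 Introduction

Optimistic least-squares value iteration (Jin et al., 2020) keeps its estimates bounded by clipping them. Clipping works poorly with softmax policies, because a sum of clipped functions has no short description. Cassel and Rosenberg (2024) replaced it with a sigmoid weight that stays fixed over long epochs. Moulin, Neu and Viano (2025), henceforth MNV, brought this device to discounted problems by combining it with Rmax (Brafman and Tennenholtz, 2002) and the regularized value iteration of Moulin and Neu (2023). Both papers analyze the weight by building a modified MDP, as does later work on constrained problems (Yu et al., 2026). We know of no other proof of the theorem of MNV.

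The modified MDP addresses a real obstacle. The update mixes an estimated Bellman backup with the constant $H$. Since the estimates can exceed $H$, mixing can *lower* the backup, so the update need not be optimistic in the true MDP. Our main observation is that mixing can only *raise* the action values of the comparator, which never exceed $H$. The weight is fixed within an epoch, so we can sum over the epoch and take a supremum over states. The total shortfall $D$ of the estimates then satisfies
$$D\le\gamma D+\log|\mathcal A|/\eta+2H .$$
This removes the augmented MDPs, their occupancy measures, the reward and model bias terms, and both coupling arguments.

The rest of the proof also gets shorter:

- The inequality $1+\operatorname{tr}Y\le\det(I+Y)$ replaces the elliptical potential and determinant-ratio lemmas.
- Two case distinctions replace the calculus for the sigmoid, including the Lambert function.
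- The likelihood ratio of one episode replaces the relative-entropy lemma for occupancy measures.
- Parametrizing the bonus by $\Lambda^{-1/2}$ removes matrix perturbation bounds from the covering argument.

Several ingredients come from earlier work. The telescoping and Pinsker steps of Lemma 4 are due to Moulin and Neu (2023). Lemma 6 follows the covering method of Jin et al. (2020), with MNV's representation of the iterates as differences of log-sum-exp functions. Sup-norm bounds on sums of regularized iterates are familiar from planning (Azar et al., 2012; Vieillard et al., 2020), and Levy et al. (2026) also control policy drift through trajectory laws. We use only the four standard facts stated in Appendix C without proof.

## 2 Preliminaries

### 2.1 Markov decision processes

Consider a countable state space $\mathcal X$, a finite action set with $|\mathcal A|\ge2$, a transition kernel $P$, an initial distribution $\nu_0$ and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$ and $Pf(x,a)=\sum_{x'}P(x'|x,a)f(x')$. Functions of $x$ are also viewed as functions of $(x,a)$. Products and inequalities of functions are pointwise.

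For a reward $r$ with values in $[0,1]$, the value functions $V^\pi_r$ and $Q^\pi_r=r+\gamma PV^\pi_r$ of a policy $\pi$ take values in $[0,H]$. Its occupancy measure is $\mu^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi[(X_t,A_t)\in\cdot\,]$. For bounded $f:\mathcal X\to\mathbb R$,
$$\langle\nu_0,V^\pi_r\rangle=H\langle\mu^\pi,r\rangle,\qquad \langle\nu_0,f\rangle=H\langle\mu^\pi,f-\gamma Pf\rangle, \tag{1}$$
where the second identity follows by telescoping $\gamma^tf(X_t)$.

### 2.2 Online learning in linear MDPs

There are $K\ge3$ episodes. In episode $k$, the learner picks a policy $\pi_k$ and an adaptive adversary picks a reward $r_k:\mathcal X\times\mathcal A\to[0,1]$, which is then revealed. The episode starts from $\nu_0$, follows $\pi_k$, and ends after each step with probability $1-\gamma$. The regret against a policy $\pi^\star$ is
$$\mathfrak R_K=\sum_{k=1}^K\big\langle\nu_0,V^{\pi^\star}_{r_k}-V^{\pi_k}_{r_k}\big\rangle .$$

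**Assumption 1 (Linear MDP).** For a known map $\varphi:\mathcal X\times\mathcal A\to\mathbb R^d$, we have $P(x'|x,a)=\langle\varphi(x,a),m(x')\rangle$ and $r_k=\langle\varphi,w_k\rangle$. Moreover, $\|\varphi\|\le B$ and $\|w_k\|\le W$ for some $B,W\ge1$, and $Mf=\sum_{x'}f(x')m(x')$ satisfies $\|Mf\|\le\sqrt d\,\|f\|_\infty$.

The last condition is the usual normalization of Jin et al. (2020). MNV do not list it, but use it implicitly when they import their concentration step from that paper. Without some such bound, one could shrink $\varphi$ and inflate $m$ until the ridge penalty swamps the data. Our proof only needs it with $d\iota$ in place of $\sqrt d$, where $\iota$ is defined next.

**Further notation.** Fix $\delta\in(0,1)$ and set
$$\iota=\log\frac{BHWdK}{\delta},\qquad L=\Big\lceil H\log\frac{3K}{\delta}\Big\rceil,\qquad T=KL,\qquad E=1+d\log_2\Big(1+\frac{B^2T}{d}\Big).$$
We write $\mu_k=\mu^{\pi_k}$ and $\sigma(z)=1/(1+e^{-z})$.

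## 3 Algorithm

Here is Rmax-RAVI-UCB with maximal reward $R_{\max}=1$. We have substituted the value $H$ of the heaven state into the update.

> **Initialize** $V_1=0$ and let $\pi_1$ be uniform. **For** $k=1,\dots,K$:
>
> 1. Play $\pi_k$ and observe $r_k$. Let $\mathcal D_k$ be the transitions $(x,a,x')$ stored so far, and let $\Lambda_k=I+\sum_{\mathcal D_k}\varphi(x,a)\varphi(x,a)^\top$.
> 2. If $k=1$ or $\det\Lambda_k\ge2\det\bar\Lambda$, start a new epoch: set $\bar\Lambda=\Lambda_k$ and let $\tilde\pi_k$ be uniform. Otherwise let $\tilde\pi_k=\pi_k$.
> 3. Set $b_k=\beta\|\varphi\|_{\bar\Lambda^{-1}}$ and $p_k=\sigma(\alpha b_k-\omega)$.
> 4. Set $\widehat M_kV_k=\Lambda_k^{-1}\sum_{\mathcal D_k}\varphi(x,a)V_k(x')$ and $\widehat P_kV_k=\langle\varphi,\widehat M_kV_k\rangle$.
> 5. Set $Q_{k+1}=(1-p_k)(r_k+b_k+\gamma\widehat P_kV_k)+p_kH$.
> 6. Set $V_{k+1}(x)=\frac1\eta\log\sum_a\tilde\pi_k(a|x)e^{\eta Q_{k+1}(x,a)}$ and $\pi_{k+1}=\tilde\pi_k\,e^{\eta(Q_{k+1}-V_{k+1})}$.

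The analysis of MNV counts every transition as stored, while their pseudocode discards the last one of each episode. We cover both versions, setting $\rho=1$ for the first and $\rho=\gamma$ for the second. The factor $1/\rho$ is explicit in our bounds and is treated as a constant inside $\tilde{\mathcal O}$. It exceeds $2$ only for the second version with $\gamma<1/2$, where most episodes store no data.

Call an episode *regular* if it is not the first of its epoch. The functions $b_k$ and $p_k$ do not change within an epoch. If an epoch starts at $i$ and contains $j$, unrolling step 6 gives
$$\pi_{j+1}=\frac1{|\mathcal A|}\exp\Big(\eta\sum_{k=i}^j(Q_{k+1}-V_{k+1})\Big). \tag{2}$$

## 4 Main Result and Analysis

**Theorem 1.** *Let Assumption 1 hold. Take $\omega=\log K$, $\alpha=2\log K$, $\beta=CHd\iota$ for a large enough absolute constant $C$, and any $\eta>0$. With probability at least $1-\delta$, for every $\pi^\star$,*
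$$\mathfrak R_K\le\frac{EH\log|\mathcal A|}{\eta}+\eta H^{7/2}K+4H^2E+\Gamma, \tag{3}$$
*where $\Gamma=\rho^{-1}\big(2\beta\sqrt{ET}+16H\beta^2E+2HLE+5HL\sqrt K\big)$. In particular, the learning rate of MNV, which is within a constant factor of $\sqrt{E\log|\mathcal A|/(H^{5/2}K)}$, gives*
$$\mathfrak R_K=\tilde{\mathcal O}\Big(\sqrt{d^3H^3K}+\sqrt{dH^{9/2}K\log|\mathcal A|}+d^3H^3\Big).$$

This is Theorem 1 of MNV. Their statement suppresses terms that grow only polylogarithmically in $K$. In their proof these terms have order $d^3H^3+d^2H^4$, which is no smaller than ours.

The proof splits the regret at the algorithm's own estimates:
$$\mathfrak R_K=\underbrace{\sum_{k=1}^K\langle\nu_0,V^{\pi^\star}_{r_k}-V_k\rangle}_{\texttt{shortfall}}+\underbrace{\sum_{k=1}^K\langle\nu_0,V_k-V^{\pi_k}_{r_k}\rangle}_{\texttt{excess}}.$$
We call $b_k$ *valid* if $|\widehat P_kV_k-PV_k|\le b_k$. Given validity, both terms are bounded deterministically.

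Let $\mathcal E_L$ be the event that no episode has more than $L$ steps. It fails with probability at most $K\gamma^L\le\delta/3$. On $\mathcal E_L$, the AM–GM inequality gives $\det\Lambda_K\le(1+B^2T/d)^d$. Each new epoch at least doubles $\det\bar\Lambda\ge1$, so the number $N$ of epochs is then at most $E$.

The five lemmas below are proved in Appendix A.

### 4.1 Controlling a single update

Define $g_k=2(1-p_k)b_k+Hp_k$. This function accounts for the cost of both the bonus and the mixing.

**Lemma 2.** *We always have $0\le g_k\le\min\{2H,\ 2b_k+16Hb_k^2+H/\sqrt K\}$. If $b_1,\dots,b_k$ are valid, then $Q_{k+1}$ and $V_{k+1}$ take values in $[0,2H]$, and*
$$(1-p_k)(r_k+\gamma PV_k)+p_kH\ \le\ Q_{k+1}\ \le\ r_k+\gamma PV_k+g_k. \tag{4}$$

### 4.2 Controlling the shortfall

The left inequality in (4) gives optimism on average over each epoch. This step replaces the augmented MDP.

**Lemma 3.** *If all bonuses are valid, then $\texttt{shortfall}\le NH\big(\log|\mathcal A|/\eta+2H\big)$.*

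### 4.3 Controlling the excess

The right inequality in (4) bounds the excess, because consecutive policies are close. Let $G=H\sum_{k\text{ regular}}\langle\mu_k,g_k\rangle$, and let $\tau_k$ be the total variation distance between $\mu_k$ and $\mu_{k+1}$.

**Lemma 4.** *If all bonuses are valid, then $\tau_k\le\eta H^{3/2}/2$ for every regular $k$, and*
$$\texttt{excess}\le2H^2N+G+2H^2\sum_{k\text{ regular}}\tau_k .$$

### 4.4 Size and validity of the bonuses

The two remaining steps are probabilistic.

**Lemma 5.** *The probability that $\mathcal E_L$ holds and $G>\Gamma$ is at most $\delta/3$.*

**Lemma 6.** *The probability that $\mathcal E_L$ holds and some bonus is invalid is at most $\delta/3$.*

### 4.5 Putting the pieces together

With probability at least $1-\delta$, the event $\mathcal E_L$ holds, $G\le\Gamma$, and all bonuses are valid. Adding Lemmas 3 and 4 and using $N\le E$ gives (3).

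We have $E=\tilde{\mathcal O}(d)$, $L=\tilde{\mathcal O}(H)$ and $\beta=\tilde{\mathcal O}(Hd)$, so
$$4H^2E+\Gamma=\tilde{\mathcal O}\big(\sqrt{d^3H^3K}+H^2\sqrt K+d^3H^3\big).$$
For the stated $\eta$, the first two terms of (3) are $\tilde{\mathcal O}\big(\sqrt{dH^{9/2}K\log|\mathcal A|}\big)$, which also absorbs $H^2\sqrt K$. This proves Theorem 1. ∎

## 5 Application: a sharper bound

MNV conjectured that their dependence on $H$ could be improved, and suggested making several updates per episode. One update turns out to suffice. Also, since the proof uses so little about the sigmoid, we can replace it with a linear weight, similar to the interpolation of Zanette et al. (2020). This removes the additive term.

**Theorem 7.** *In the setting of Theorem 1, take $\eta=\sqrt{d\log|\mathcal A|/(H^2K)}$. With probability at least $1-\delta$,*
$$\mathfrak R_K=\tilde{\mathcal O}\Big(\sqrt{d^3H^3K}+\sqrt{dH^4K\log|\mathcal A|}+d^3H^3\Big).$$
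*If step 3 uses $p_k=\min\{1,2b_k/H\}$ instead, the same bound holds without the term $d^3H^3$.*

The proof, in Appendix B, bounds $\sum_k\tau_k$ by a total-variance argument in the spirit of Azar et al. (2013). Li and Tsuchiya (2026) obtain a related saving for regularized value functions in finite-horizon MDPs. Theorem 1 does not depend on this section.

## 6 Concluding remarks

**On the role of epochs.** Freezing the weight was introduced to keep the policy class small. It also gives optimism, because a fixed weight can be pulled out of a sum over episodes. Beyond (2), (4) and boundedness, Lemma 3 uses only this and $p_k\in[0,1]$.

**On the dependence on the dimension.** The factor $d^{3/2}$ comes from covering the $d^2$ parameters of the bonus. We have shortened that step but not improved its outcome.

## References

- Y. Abbasi-Yadkori, D. Pál and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
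- M. G. Azar, V. Gómez and H. J. Kappen. Dynamic policy programming. *JMLR*, 2012.
- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- A. Cassel and A. Rosenberg. Warm-up free policy optimization: improved regret in linear Markov decision processes. *NeurIPS*, 2024. arXiv:2407.03065.
- C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- O. Levy, A. Rosenberg, A. Cohen and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
- M. Li and T. Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.
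- A. Moulin and G. Neu. Optimistic planning by regularized dynamic programming. *ICML*, 2023. arXiv:2302.14004.
- A. Moulin, G. Neu and L. Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. *COLT*, 2025. arXiv:2502.13900.
- N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos and M. Geist. Leverage the average: an analysis of KL regularization in reinforcement learning. *NeurIPS*, 2020.
- K. Yu, H. Wei and D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.
- A. Zanette, D. Brandfonbrener, E. Brunskill, M. Pirotta and A. Lazaric. Frequentist regret bounds for randomized least-squares value iteration. *AISTATS*, 2020.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 2 (single update)

With $z=2b_k$, we have
$$2(1-p_k)b_k=\frac{z}{1+e^{\omega(z-1)}}\le1 .$$
This is clear for $z\le1$. For $z>1$, it follows from $e^{\omega(z-1)}\ge z$, as $\omega\ge1$. Next, $p_k\le e^{-\omega/2}=K^{-1/2}$ if $b_k\le1/4$, and $p_k\le1\le16b_k^2$ otherwise. The bounds on $g_k$ follow.

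Suppose inductively that $0\le V_k\le2H$, which holds for $k=1$. By validity, $Q_{k+1}$ exceeds the left side of (4) by an amount in $[0,\,2(1-p_k)b_k]\subseteq[0,1]$. Since $r_k+\gamma PV_k\ge0$, this gives (4).

The left side of (4) is a convex combination of $r_k+\gamma PV_k$ and $H$. Both lie in $[0,2H-1]$, because $1+2\gamma H=2H-1$. Hence $0\le Q_{k+1}\le2H$. Finally, $V_{k+1}(x)$ lies between the minimum and the maximum of $Q_{k+1}(x,\cdot)$. ∎

### A.2 Proof of Lemma 3 (shortfall)

Fix an epoch $\{i,\dots,j\}$ with weight $p$. Write $V_k^\star=V^{\pi^\star}_{r_k}$ and $Q_k^\star=Q^{\pi^\star}_{r_k}$, and let
$$D=\max\Big\{0,\ \sup_x\sum_{k=i}^j(V_k^\star-V_k)(x)\Big\}<\infty .$$
Since $Q_k^\star=r_k+\gamma PV_k^\star\le H$, we have $Q_k^\star\le(1-p)(r_k+\gamma PV_k^\star)+pH$. Subtracting the left inequality of (4) and summing gives
$$\sum_{k=i}^j(Q_k^\star-Q_{k+1})\le\gamma(1-p)\,P\sum_{k=i}^j(V_k^\star-V_k)\le\gamma D .$$
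By (2) and $\pi_{j+1}\le1$, we have $\sum_{k=i}^j(Q_{k+1}-V_{k+1})\le\log|\mathcal A|/\eta$. Also, $\sum_{k=i}^j(V_{k+1}-V_k)=V_{j+1}-V_i\le2H$.

Add these three inequalities, average over $a\sim\pi^\star(\cdot|x)$, and take the supremum over $x$. The result is
$$D\le\gamma D+\log|\mathcal A|/\eta+2H .$$
So each epoch contributes at most $D\le H(\log|\mathcal A|/\eta+2H)$ to the shortfall. ∎

### A.3 Proof of Lemma 4 (excess)

Let $\Psi_k=H\langle\mu_k,V_k\rangle\in[0,2H^2]$. By (1), the $k$th term of the excess equals
$$\Psi_k-H\langle\mu_k,r_k+\gamma PV_k\rangle .$$
If $k$ starts an epoch, this is at most $\Psi_k\le\Psi_k-\Psi_{k+1}+2H^2$.

If $k$ is regular, then $\sum_a\pi_{k+1}(Q_{k+1}-V_{k+1})=\mathrm{KL}(\pi_{k+1}\|\pi_k)/\eta\ge0$ in every state. Therefore
$$H\langle\mu_k,Q_{k+1}\rangle\ge H\langle\mu_{k+1},Q_{k+1}\rangle-2H^2\tau_k\ge\Psi_{k+1}-2H^2\tau_k .$$
By (4), the $k$th term is then at most $\Psi_k-\Psi_{k+1}+2H^2\tau_k+H\langle\mu_k,g_k\rangle$. Summing over $k$ and using $\Psi_1=0\le\Psi_{K+1}$ gives the bound on the excess.

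To bound $\tau_k$ for regular $k$, let $\mathbb P_k$ be the law of the state-action sequence of one episode under $\pi_k$. Its last pair has law $\mu_k$. The log-likelihood ratio of $\mathbb P_k$ to $\mathbb P_{k+1}$ is the sum of $\eta(V_{k+1}-Q_{k+1})$ along the episode. Pinsker's inequality thus gives
$$2\tau_k^2\le\mathrm{KL}(\mathbb P_k\|\mathbb P_{k+1})=\eta H\langle\mu_k,V_{k+1}-Q_{k+1}\rangle . \tag{5}$$
By Hoeffding's lemma, $V_{k+1}\le\sum_a\pi_kQ_{k+1}+\eta H^2/2$. Hence $2\tau_k^2\le\eta^2H^3/2$. ∎

### A.4 Proof of Lemma 5 (size of the bonuses)

For $k\ge2$, let $Z_k\ge0$ be the sum of $g_{k-1}$ over the pairs stored in episode $k$. Let $\mathbb E_k$ condition on the history before that episode, which determines $\pi_k$ and $g_{k-1}$. Step $t\ge0$ occurs and is stored with probability $\rho\gamma^t$, and the episode length has second moment at most $2H^2$. Thus
$$\mathbb E_kZ_k=\rho H\langle\mu_k,g_{k-1}\rangle,\qquad\mathbb E_kZ_k^2\le8H^4 .$$
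Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get $\mathbb E_ke^{\lambda(\mathbb E_kZ_k-Z_k)}\le e^{4\lambda^2H^4}$ for all $\lambda>0$. Apply Markov's inequality to the product over $k$, with $\lambda=\sqrt{\log(3/\delta)/(4H^4K)}$. With probability at least $1-\delta/3$,
$$\rho G\le\sum_{k\ge2}\mathbb E_kZ_k\le\sum_{k\ge2}Z_k+4H^2\sqrt{K\log(3/\delta)}\le\sum_{k\ge2}Z_k+4HL\sqrt K .$$
The first inequality holds because $g_k=g_{k-1}$ for regular $k$.

Now assume $\mathcal E_L$. Episodes that start an epoch contribute at most $2HLE$ to $\sum_kZ_k$. For an epoch $\{i,\dots,j\}$, let $Y=\Lambda_i^{-1/2}(\Lambda_j-\Lambda_i)\Lambda_i^{-1/2}\succeq0$. Summing over the pairs stored in its regular episodes gives
$$\sum\|\varphi(x,a)\|^2_{\Lambda_i^{-1}}=\operatorname{tr}Y\le\det(I+Y)-1=\frac{\det\Lambda_j}{\det\Lambda_i}-1<1 .$$
So the squared bonuses over all regular episodes sum to at most $\beta^2E$. By Lemma 2 and Cauchy–Schwarz, these episodes contribute at most $2\beta\sqrt{ET}+16H\beta^2E+HL\sqrt K$. Altogether, $G\le\Gamma$. ∎

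### A.5 Proof of Lemma 6 (validity of the bonuses)

**A finite class.** Let $R=\beta+8K(W+HBT)$. This is at least each of $30$, $\alpha$, $H$, $K+1$ and $2BT$. For $0\le n\le K$ and $u=(S,\theta)\in\mathbb R^{d\times d}\times\mathbb R^d$ with $\|u\|:=\max\{\|S\|_{\rm op},\|\theta\|\}\le R$, define
$$q_{n,u}=nH+\sigma\big(\omega-\alpha\|S\varphi\|\big)\big[\langle\varphi,\theta\rangle+n\|S\varphi\|-nH\big],$$
$$F_{n,u}(x)=\frac1\eta\log\frac1{|\mathcal A|}\sum_ae^{\eta q_{n,u}(x,a)} .$$
As a function of $u$, the sigmoid factor is bounded by $1$ and $R^2$-Lipschitz. The bracket is bounded by $3R^3$ and $2R^2$-Lipschitz. So $q_{n,u}$ is $5R^5$-Lipschitz in $u$. The same holds for $F_{n,u}$, since log-sum-exp is monotone and commutes with adding constants.

Take a $1/(10R^6)$-net of the ball $\|u\|\le R$ with at most $(30R^7)^{d^2+d}\le R^{16d^2}$ points. Let $\mathcal N$ consist of the zero function and all differences $F_{n,u}-F_{n-1,u'}$ clipped to $[0,2H]$, with $1\le n\le K$ and $u,u'$ in the net. This class is deterministic, and $|\mathcal N|\le R^{33d^2}$.

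**Concentration.** Let $\xi_k(f)=\sum_{\mathcal D_k}\varphi(x,a)\big(f(x')-Pf(x,a)\big)$. Whether a transition is stored is independent of $x'$, so the self-normalized bound of Appendix C applies to each $f\in\mathcal N$. On $\mathcal E_L$ we have $\det\Lambda_k\le R^{2d}$. By a union bound, on $\mathcal E_L$ and outside an event of probability $\delta/3$,
$$\|\xi_k(f)\|_{\Lambda_k^{-1}}\le9Hd\sqrt{\log(R/\delta)}\qquad\text{for all }k\le K\text{ and }f\in\mathcal N. \tag{6}$$

**Induction.** Assume $\mathcal E_L$ and (6), and suppose that $b_1,\dots,b_{k-1}$ are valid. By Lemma 2, $V_1,\dots,V_k$ take values in $[0,2H]$. We claim that $\|V_k-f\|_\infty\le1/R$ for some $f\in\mathcal N$.

For $k=1$, take $f=0$. Otherwise, let $i$ start the epoch containing $k-1$, and let $j\in\{k-2,k-1\}$. By step 5, $\sum_{\ell=i}^jQ_{\ell+1}=q_{j-i+1,u}$, where
$$S=\beta\Lambda_i^{-1/2},\qquad\theta=\sum_{\ell=i}^j(w_\ell+\gamma\widehat M_\ell V_\ell).$$
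Here $\|S\|_{\rm op}\le\beta\le R$ and $\|\theta\|\le K(W+2HBT)\le R$. Summing (2) over actions gives $\sum_{\ell=i}^jV_{\ell+1}=F_{j-i+1,u}$, which also holds when the sum is empty. Subtracting the two cases of $j$ writes $V_k$ as a difference of two such functions. Rounding both parameters to the net and clipping proves the claim.

The definition of the ridge estimate gives $\widehat M_kV_k-MV_k=\Lambda_k^{-1}\big(\xi_k(V_k)-MV_k\big)$. Since $\Lambda_k\succeq I$,
$$\|\widehat M_kV_k-MV_k\|_{\Lambda_k}\le\|\xi_k(f)\|_{\Lambda_k^{-1}}+\frac{2BT}{R}+\|MV_k\|\le9Hd\sqrt{\log(R/\delta)}+1+2Hd\iota .$$
As $\log(R/\delta)=\mathcal O(\iota+\log C)$ and $\iota\ge1$, the right side is at most $\beta=CHd\iota$ once $C$ exceeds an absolute constant. By Cauchy–Schwarz and $\Lambda_k\succeq\bar\Lambda$,
$$|\widehat P_kV_k-PV_k|\le\beta\|\varphi\|_{\Lambda_k^{-1}}\le b_k .$$
So $b_k$ is valid, which completes the induction. ∎

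## Appendix B. Proof for Section 5

We prove Theorem 7. If $\eta H^2>1/2$, then $\mathfrak R_K\le HK\le2H^2\sqrt{dK\log|\mathcal A|}$ and we are done. So assume $\eta H^2\le1/2$, which implies $K\ge d$, and work on the event of Section 4.5.

**The horizon.** On $[0,2H]$, the function $\psi(v)=e^{\eta v}-1-\eta v$ is convex and satisfies $\psi(0)=0$, $0\le\psi\le4\eta^2H^2$ and $0\le\psi'\le4\eta^2H$. For regular $k$ we have $\sum_a\pi_ke^{\eta Q_{k+1}}=e^{\eta V_{k+1}}$, so (5) reads
$$2\tau_k^2\le H\big\langle\mu_k,\psi(Q_{k+1})-\psi(V_{k+1})\big\rangle .$$
By (4) and Jensen's inequality,
$$\psi(Q_{k+1})\le\psi(\gamma PV_k)+4\eta^2H(1+g_k)\le\gamma P\psi(V_k)+4\eta^2H(1+g_k).$$
Let $U_k=H\langle\mu_k,\psi(V_k)\rangle\in[0,4\eta^2H^3]$. By (1), $H\langle\mu_k,\gamma P\psi(V_k)\rangle\le U_k$. Hence
$$2\tau_k^2\le U_k-U_{k+1}+4\eta^2H^3\tau_k+4\eta^2H^2\big(1+\langle\mu_k,g_k\rangle\big).$$
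Now use $4\eta^2H^3\tau_k\le2\eta H\tau_k\le\tau_k^2+\eta^2H^2$ and telescope within each epoch:
$$\sum_{k\text{ regular}}\tau_k^2\le\eta^2H^2\big(5K+4HE+4G/H\big).$$
By Cauchy–Schwarz and AM–GM, $\sum_{k\text{ regular}}\tau_k\le\eta H(3K+2HE+2G/H)$. Lemmas 3 and 4 then give
$$\mathfrak R_K\le\frac{EH\log|\mathcal A|}{\eta}+6\eta H^3K+6H^2E+3G .$$
Substituting $\eta$ and $G\le\Gamma$ proves the first claim.

**The linear weight.** For $p_k=\min\{1,2b_k/H\}$ we have $2(1-p_k)b_k\le p_kH$. In the proof of Lemma 2, this gives $Q_{k+1}\le2H(1-p_k)+2Hp_k=2H$ and $g_k\le\min\{2H,4b_k\}$.

Lemmas 3 and 4 are unchanged. Lemma 6 holds with the sigmoid factor replaced by $1-\min\{1,2\|S\varphi\|/H\}$, which is also bounded by $1$ and $R^2$-Lipschitz. The proof of Lemma 5 now gives
$$\rho G\le4\beta\sqrt{ET}+2HLE+4HL\sqrt K .$$
The remaining additive terms are $\tilde{\mathcal O}(dH^2)$. They are absorbed because $K\ge d$. ∎

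## Appendix C. Technical tools

**Hoeffding's lemma.** If $Y$ takes values in an interval of length $c$, then $\log\mathbb Ee^{\lambda Y}\le\lambda\mathbb EY+\lambda^2c^2/8$ for all real $\lambda$.

**Pinsker's inequality.** For probability measures $\mathbb P,\mathbb Q$ and any event $A$, we have $2\big(\mathbb P(A)-\mathbb Q(A)\big)^2\le\mathrm{KL}(\mathbb P\|\mathbb Q)$.

**Volumetric bound.** For $0<\varepsilon\le R$, a ball of radius $R$ in an $n$-dimensional normed space contains an $\varepsilon$-net with at most $(3R/\varepsilon)^n$ points.

**Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1, for bounded noise). Let $\varphi_t\in\mathbb R^d$ be predictable. Let $\varepsilon_t$ be martingale differences, each conditionally supported in an interval of length $2H$. Set $\Sigma_n=I+\sum_{t\le n}\varphi_t\varphi_t^\top$. With probability at least $1-\delta'$, for all $n$,
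$$\Big\|\sum_{t\le n}\varphi_t\varepsilon_t\Big\|^2_{\Sigma_n^{-1}}\le H^2\big(\log\det\Sigma_n+2\log(1/\delta')\big).$$
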